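# Lifting Flag-Algebra Inequalities from $H$-Free Graphs to All Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

An inequality between subgraph densities that holds for $H$-free graphs can often be turned into an inequality for all graphs by adding a multiple of the density of $H$. We then say that it *lifts*. Mantel's theorem lifts, and so does every bound that has a flag-algebra certificate. We ask whether every valid inequality lifts or, equivalently, whether the semantic order of the $H$-free flag algebra is the quotient of the order of the algebra of all graphs.

The answer is negative for every $H$ with at least two edges, and for cliques we determine the order of the worst failure. For $r\ge3$, a fixed inequality valid for $K_r$-free graphs is violated by $O(\delta^{1/(r-1)})$ in graph limits of $K_r$-density $\delta$. Our main result is that a Turán-density bound attains this exponent. For every $r\ge 3$ there is a single, very large graph $F$ whose maximum induced density, subject to $K_r$-density at most $\delta$, is $\pi(F;K_r)+\Theta(\delta^{1/(r-1)})$. The sharp bound for this $F$ has no certificate, even if the certificate may use every inequality that is true for all graphs. We also give a four-vertex inequality for triangle-free graphs that does not lift.

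## 1 Introduction

For graphs $F$ and $H$, the Turán density $\pi(F;H)$ is the largest limiting density of induced copies of $F$ in graphs that do not contain $H$ as a subgraph. Mantel's theorem says that $\pi(K_2;K_3)=1/2$. Its upper bound follows from an inequality that holds in all graph limits:
$$
K_2\le \tfrac12\cdot\mathbf 1+K_3. \tag{1}
$$
This form says more than the theorem does. It shows that an excess of $\varepsilon$ in the edge density forces a triangle density linear in $\varepsilon$.

Jeong, Park, Hyun, Oum, and Yang [12] formalize Razborov's flag algebras [18] using one *ambient* algebra of all graphs. They prove Mantel's theorem through (1) in their Section 6. In their Section 8 they present the $H$-free algebra as the quotient of the ambient algebra by the span of the graphs containing $H$. Its order is defined by testing on $H$-free limits. There is a second natural order on this quotient, in which an element is non-negative if it has a non-negative representative in the ambient algebra. Inequality (1) supplies such a representative for Mantel's theorem, and we say that the theorem *lifts*. Do the two orders agree? In other words, can the forbidden graph always be kept as an explicit linear term?

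**The sharp exponent for cliques.** For a graphon $W$, write $p(F;W)$ for the induced density of $F$ and $t(H,W)$ for the homomorphism density of $H$. Put
$$
\pi_\delta(F;H):=\max\{p(F;W)\mid t(H,W)\le\delta\},
$$
so that $\pi_0(F;H)=\pi(F;H)$. The bound $F\le\pi(F;H)\cdot\mathbf 1$ lifts exactly when $\pi_\delta(F;H)-\pi(F;H)=O(\delta)$.

**Theorem 1.1.** *Let $r\ge3$.*

*(a) If a finite linear combination $f$ of subgraph densities is non-negative on $K_r$-free graphons, then there is a constant $C$ such that $f(W)\ge -C\,t(K_r,W)^{1/(r-1)}$ for every graphon $W$.*

*(b) There is a $K_r$-free graph $F$ such that, as $\delta\to0$,*
$$
\pi_\delta(F;K_r)=\pi(F;K_r)+\Theta\bigl(\delta^{1/(r-1)}\bigr).
$$

Thus exceeding $\pi(F;K_r)$ by $\varepsilon$ always forces $K_r$-density $\Omega(\varepsilon^{r-1})$, and for some $F$ it forces no more. For triangles, supersaturation can be quadratic. Part (a) is a short sampling argument, and most of the paper is devoted to part (b).

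**Other forbidden graphs.** Cliques are the only difficult case of the qualitative question, so Theorem 1.1 yields a classification.

**Theorem 1.2.** *For a graph $H$ with at least one edge, the following are equivalent.*

1. *Every inequality valid for $H$-free graphons lifts.*
2. *For every graph $F$, the bound $F\le\pi(F;H)\cdot\mathbf 1$ lifts.*
3. *$H$ has exactly one edge.*

**Contributions.**

- We determine the optimal supersaturation exponent for induced Turán densities with a forbidden clique, and we classify the graphs $H$ for which all inequalities lift.
- We obtain true Turán bounds with no flag-algebra certificate of any size. They remain uncertifiable when every valid inequality of the ambient algebras, of every flag type, is allowed alongside the squares (Lemma 2.2).
- We give a consequence of Mantel's theorem on four vertices that does not lift (Example 3.1).

**Organization.** Section 2 fixes notation. Section 3 contains the four-vertex example, the proof of Theorem 1.1(a), and the deduction of Theorem 1.2. Sections 4–6 prove Theorem 1.1(b). Section 4 constructs an open set of objectives for colored graphs that have the required behavior. Section 5 realizes one of them by a single orbit of patterns, and Section 6 realizes that orbit by a single graph. Sections 7–9 discuss open questions and related work and conclude.

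## 2 Background: Graphons and Lifts

**Notation.** Graphs are finite and simple, and $[n]=\{1,\dots,n\}$. A *graphon* is a symmetric measurable function $W:\Omega^2\to[0,1]$ on a probability space. For a graph $F$, take independent random points $x_v$ for $v\in V(F)$ and put
$$
t(F,W)=\mathbb E\prod_{uv\in E(F)}W(x_u,x_v),\qquad
s(F,W)=\mathbb E\prod_{uv\in E(F)}W(x_u,x_v)\prod_{uv\notin E(F)}\bigl(1-W(x_u,x_v)\bigr).
$$
Then $p(F;W)=\frac{|V(F)|!}{|\mathrm{Aut}(F)|}\,s(F,W)$. We call $W$ *$H$-free* if $t(H,W)=0$.

A *weighted graph* is a graph $G$ with a probability measure $\mu$ on its vertices, regarded as a $\{0,1\}$-valued graphon. In this case $s(F,G)$ is the probability that a random map $V(F)\to V(G)$ is a *strong homomorphism*, meaning that it preserves adjacency and non-adjacency. Two vertices are *twins* if they have the same neighborhood. A strong homomorphism from a twin-free graph is injective.

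We use two standard facts [14]. First, the set of density vectors of graphons is compact. Second, the $n$-vertex random graph sampled from $W$ converges almost surely to $W$ in all densities, and it is almost surely $H$-free if $W$ is. Both facts hold, with the same proofs, when the vertices are divided into finitely many color classes.

**Lifts.** Let $\mathcal A^\sigma$ be the ambient flag algebra of flag type $\sigma$. An element $f\in\mathcal A^\emptyset$ is a linear combination of graphs, and $f(W)$ is the corresponding combination of induced densities. These evaluations are exactly the positive homomorphisms of $\mathcal A^\emptyset$. We write $0\le_H f$ if $f(W)\ge0$ for all $H$-free $W$. At the empty type this is both the standard order and the ensemble order of [12]. Let $I_H$ be the span of the graphs that contain $H$.

**Definition 2.1.** The inequality $0\le_H f$ *lifts* if there is $g\in I_H$ such that $(f+g)(W)\ge0$ for every graphon $W$.

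An *extended certificate* for $0\le_Hf$ is an identity
$$
f\equiv\sum_j[\![g_j]\!]_{\sigma_j}\pmod{I_H}.
$$
Here the sum is finite, $[\![\cdot]\!]_\sigma$ is the downward operator, and each $g_j$ is non-negative under every positive homomorphism of $\mathcal A^{\sigma_j}$. An ordinary certificate [12, Section 5.1], even with real coefficients, is a special case. Its terms are positive semidefinite quadratic forms and non-negative combinations of graphs.

**Lemma 2.2.** *The following are equivalent: (i) $0\le_Hf$ lifts; (ii) there is $C$ with $f(W)\ge-C\,t(H,W)$ for all $W$; (iii) $0\le_H f$ has an extended certificate.*

*Proof.* If $G$ contains $H$, then $p(G;W)\le|V(G)|!\,t(H,W)$, so (i) implies (ii). The function $t(H,\cdot)$ is the evaluation of an element of $I_H$, so (ii) implies (i). A lift is an extended certificate with one term, of the empty type. Finally, (iii) implies (i) because the downward operator preserves non-negativity [18, Theorem 3.1]. ∎

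## 3 A Small Example and the General Bound

Let $2K_2$ be the perfect matching on four vertices, and let $K_2+2K_1$ be the four-vertex graph with one edge.

**Example 3.1.** The inequality
$$
2\,[2K_2]\le_{K_3}[K_2+2K_1] \tag{2}
$$
is valid and does not lift. In particular, it has no certificate of any size.

To prove validity, let $W$ be triangle-free, fix $x,y$, and put $w(z)=(1-W(x,z))(1-W(y,z))$. Mantel's theorem for the measure $w(z)\,dz$ gives
$$
\iint w(z)w(z')\bigl(1-2W(z,z')\bigr)\,dz\,dz'\ge0 .
$$
Multiplying by $W(x,y)$ and integrating yields $s(K_2+2K_1,W)\ge s(2K_2,W)$. The two graphs have six and three labelings, respectively, so this is (2).

Now let $W$ be the disjoint union of a clique of measure $a$ and a balanced complete bipartite graphon of measure $1-a$. The double integral is $0$ for an edge $xy$ of the clique and $-a^2$ for an edge of the bipartite part. Hence (2) fails by $3a^2(1-a)^2$, while $t(K_3,W)=a^3$. Letting $a\to0$ shows that condition (ii) of Lemma 2.2 fails.

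These graphons give a violation of order $\delta^{2/3}$ at triangle density $\delta$. The general bound permits order $\delta^{1/2}$.

*Proof of Theorem 1.1(a).* We may assume that $\delta:=t(K_r,W)>0$. Sample an $n$-vertex graph $G$ from $W$, and obtain $G'$ by deleting an edge from every copy of $K_r$. The expected number of deleted edges is at most $\delta n^r$. Give both graphs uniform weights.

A bounded number of independent vertices of $G$ are distinct with probability $1-O(1/n)$, so $\mathbb Ef(G)=f(W)+O(1/n)$. Deleting one edge changes $f$ by $O(n^{-2})$. Since $G'$ is a $K_r$-free graphon,
$$
0\le\mathbb Ef(G')\le f(W)+O\bigl(1/n+\delta n^{r-2}\bigr).
$$
Take $n=\lceil\delta^{-1/(r-1)}\rceil$. ∎

*Proof of Theorem 1.2, assuming Theorem 1.1(b).* If $H$ has one edge, then $t(H,W)=t(K_2,W)$, the zero graphon is $H$-free, and $|f(W)-f(0)|=O(t(K_2,W))$ for every $f$. So condition 3 implies condition 1, which implies condition 2.

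Suppose that $H$ has at least two edges, and let $r=\chi(H)$. If $H$ is $K_r$ together with isolated vertices, then $r\ge3$ and Theorem 1.1(b) refutes condition 2. Otherwise $|E(H)|>\binom r2$, because $H$ has a subgraph of minimum degree at least $r-1$. Since $H$ lies in a blow-up of $K_r$, Hölder's inequality shows that $t(K_r,W)>0$ implies $t(H,W)>0$. Thus $\pi(K_r;H)=0$. The constant graphon $a$ has $K_r$-density $a^{\binom r2}$ and $H$-density $a^{|E(H)|}$. Letting $a\to0$ shows that the bound $K_r\le_H0$ does not lift. ∎

## 4 An Open Set of Partite Counterexamples

Fix $r\ge3$ for the rest of the paper. A union of $N$ disjoint complete $r$-partite graphs of equal size has edge density of order $1/N$ and $K_r$-density of order $N^{1-r}$. This is the ratio we need. The difficulty is that any statistic counting three vertices from one component has size $O(N^{-2})$, so the cliques must be detected using pairs only. We do this by giving the vertices of each component correlated neighborhoods in auxiliary sets.

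### 4.1 Partite Graphons

Let $\mathcal E=\binom{[r]}2$, let $Q=\{0,1,\dots,r\}\cup\mathcal E$ be a set of colors, and put $q=|Q|$. A *partite graphon* $U$ consists of probability spaces $X_a$ for $a\in Q$ and a symmetric measurable $[0,1]$-valued function on pairs from their disjoint union that vanishes on each $X_a^2$.

A *colored graph* is a graph with a proper coloring by $Q$. For a colored graph $G$, define $t(G,U)$ and $s(G,U)$ as before, sampling each vertex of color $a$ from $X_a$. Let $\omega(U)$ be the sum of $t(K,U)$ over the $\binom qr$ colored $r$-cliques $K$. We call $U$ *$K_r$-free* if $\omega(U)=0$.

A *density expression* is a finite linear combination of the functions $t(G,\cdot)$. Density expressions are closed under products. For all large $k$, a given density expression is a linear combination of the functions $s(G,\cdot)$, where $G$ ranges over the graphs on $Q\times[k]$ that are properly colored by the first coordinate. These functions sum to $1$. Let $\mathcal L_k$ be the set of $K_r$-free graphs in this range. For $c\in\mathbb R^{\mathcal L_k}$, put
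$$
\Lambda_c(U)=\sum_{G\in\mathcal L_k}c_G\,s(G,U),\qquad
\lambda(c)=\max\{\Lambda_c(U)\mid\omega(U)=0\}.
$$

**Proposition 4.1.** *There are an integer $k$ and a nonempty open cone $\mathcal O\subseteq(0,\infty)^{\mathcal L_k}$ with the following property. For every $c\in\mathcal O$ there are partite graphons $U_N$ such that, as $N\to\infty$,*
$$
\omega(U_N)=N^{1-r}\qquad\text{and}\qquad\Lambda_c(U_N)\ge\lambda(c)+\Omega(1/N).
$$

Openness is needed because Section 5 can prescribe the coefficients only approximately.

### 4.2 An Inequality for Pairs

Call a pair of colors *dense* if it has the form $\{i,e\}$ with $e\in\mathcal E$ and $i\in e\cup\{0\}$. Let $\mathcal D$ be the set of dense pairs. For $\{i,e\}\in\mathcal D$, put $\epsilon_{i,e}=-1$ if $i=\max e$ and $\epsilon_{i,e}=1$ otherwise. For $u\in X_i$, define
$$
\Phi_e(u)=2\epsilon_{i,e}\Bigl(U(u,\cdot)-\int_{X_e}U(u,y)\,dy\Bigr)\in L^2(X_e),
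$$
and let $\rho_e(u,v)=\langle\Phi_e(u),\Phi_e(v)\rangle$ whenever both vectors are defined. The vectors have norm at most $1$. Hence, for $0<\eta<1/4$,
$$
\rho_e(u,v),\ \rho_e(u,v')>1-\eta\quad\Longrightarrow\quad\rho_e(v,v')\ge1-4\eta, \tag{3}
$$
because $2+2\rho_e(v,v')\ge\|\Phi_e(v)+\Phi_e(v')\|^2\ge(2-2\eta)^2$.

Put $C_\eta=(1-4\eta)^{-2}$ and fix $\eta$ so small that
$$
(r-1)(1+\eta)C_\eta+rC_\eta-2r<-\tfrac12. \tag{4}
$$
This is possible because the left side tends to $-1$ as $\eta\to0$. For each $i\in[r]$, fix $e_i\in\mathcal E$ containing $i$. Define a symmetric kernel $L$ on $X=X_0\cup\dots\cup X_r$ as follows, where $i,j\in[r]$ are distinct and each $\rho_e$ is evaluated at $(u,v)$:
$$
L(u,v)=\begin{cases}
(r-1)C_\eta\Bigl[(1+\eta)\rho_{e_1}^2+(1+\eta^{-1})\sum_{e\in\mathcal E}(\rho_e-\rho_{e_1})^2\Bigr]&u,v\in X_0,\\[3pt]
-\rho_{e_i}^2\Bigl[1-\eta^{-1}\sum_{e\ni i}(1-\rho_e)\Bigr]&u\in X_0,\ v\in X_i,\\[3pt]
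C_\eta\,\rho_{e_i}^2&u,v\in X_i,\\[3pt]
C_\eta\,\rho_{\{i,j\}}^2\,\bigl(1-U(u,v)\bigr)&u\in X_i,\ v\in X_j.
\end{cases}
$$
Let $f(U)=\iint_{X^2}L$, where each $X_i$ has measure $1$. Expanding every factor $\rho_e$ with new integration variables shows that $f$ is a density expression.

**Lemma 4.2.** *If $U$ is $K_r$-free, then $f(U)\ge0$.*

*Proof.* By sampling, we may assume that $U$ is a finite $K_r$-free colored graph. Say that $z\in X_0$ and $x\in X_i$, with $i\in[r]$, are *linked* if $\rho_e(z,x)>1-\eta$ for all $e\ni i$. Define a symmetric matrix $L'$ on $X$ by the following rules, in which $u=v$ is allowed:

- $L'(u,v)=-1$ if $u$ and $v$ are linked.
- $L'(u,v)=r-1$ if $u,v\in X_0$ are linked to a common vertex.
- $L'(u,v)=1$ if $u,v\notin X_0$ are non-adjacent and linked to a common vertex.
- $L'(u,v)=0$ otherwise.

We have $L\ge L'$ entrywise. Indeed, the second line of the definition of $L$ is always at least $-1$, and it is non-negative on unlinked pairs. The other three lines are non-negative, and their required lower bounds follow from (3). For the first line we also use that its bracket is at least $\rho_e^2$ for every $e$, since $(1+\eta)a^2+(1+\eta^{-1})b^2\ge(a+b)^2$.

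It remains to show that $w^\top L'w\ge0$ for every probability vector $w$. We may discard the vertices in no linked pair, since their rows vanish. Choose a minimizer $w$ with minimal support. Suppose that distinct $u,v$ in the support have $L'(u,v)>0$. Then $L'(u,u)=L'(u,v)=L'(v,v)$, so the form is affine as weight moves between $u$ and $v$. One of them can therefore be removed from the support without increasing the form, a contradiction.

Within the support, each vertex outside $X_0$ is thus linked to at most one $z\in X_0$, and the set $Y_z$ of vertices linked to $z$ is a clique. Hence $|Y_z|\le r-1$, and, with all sums taken over the support,
$$
w^\top L'w=(r-1)\sum_{z\in X_0}w_z^2+\sum_{x\notin X_0}w_x^2-2\sum_z\sum_{x\in Y_z}w_zw_x
\ \ge\ \sum_z\sum_{x\in Y_z}(w_z-w_x)^2\ge0.\qquad∎
$$

### 4.3 Graphons with Few Cliques

For $\alpha\in[0,1]^{\mathcal D}$, let $U_\alpha$ equal $\alpha_{i,e}$ on $X_i\times X_e$ for each dense pair and $0$ elsewhere. It is bipartite, and hence $K_r$-free. All its vectors $\Phi_e$ vanish, so $f(U_\alpha)=0$.

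For $\alpha\in[0,\tfrac12]^{\mathcal D}$ and $N\ge1$, define a $\{0,1\}$-valued partite graphon $U_{\alpha,N}$. Each of $X_0,\dots,X_r$ is a copy of $[N]$, and each $X_e$ is a copy of $[0,1]^N$, all with uniform measure. There are two kinds of edges.

- For distinct $i,j\in[r]$ and $\ell\in[N]$, the point $\ell\in X_i$ is adjacent to $\ell\in X_j$.
- For a dense pair $\{i,e\}$, the point $\ell\in X_i$ is adjacent to $y\in X_e$ if $\epsilon_{i,e}=1$ and $y_\ell<\alpha_{i,e}$, or if $\epsilon_{i,e}=-1$ and $y_\ell>1-\alpha_{i,e}$.

The ends of an edge of the first kind have no common neighbor in any $X_e$. Such a neighbor would lie in $X_{\{i,j\}}$ and satisfy $y_\ell<1/2<y_\ell$. Every $r$-clique therefore has colors $1,\dots,r$, and
$$
\omega(U_{\alpha,N})=N^{1-r}. \tag{5}
$$

For points of $X$ with different indices $\ell$, every $\rho_e$ vanishes by independence, and so does $L$. For points with the same index, $\rho_e$ is a continuous function of $\alpha$ that does not depend on $N$. It equals $1$ when all entries of $\alpha$ are $1/2$. Thus $Nf(U_{\alpha,N})$ is continuous in $\alpha$ and independent of $N$, and at the all-$1/2$ vector it is the left side of (4). We may therefore fix $\zeta\in(0,1/4)$ such that
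$$
f(U_{\alpha,N})\le-\frac1{2N}\qquad\text{for all }\alpha\in[\tfrac12-2\zeta,\tfrac12]^{\mathcal D}\text{ and all }N. \tag{6}
$$

### 4.4 Perturbing the Objective

For a partite graphon $U$, let $\alpha(U)$ be its vector of average values on the dense pairs, and put $\widetilde U=U-U_{\alpha(U)}$. For each ordering $(a,b)$ of a dense pair, let
$$
R_{ab}(U)=\int_{X_a}\Bigl(\int_{X_b}\widetilde U(x,y)\,dy\Bigr)^2dx+\iint_{X_b^2}\Bigl(\int_{X_a}\widetilde U(x,y)\widetilde U(x,y')\,dx\Bigr)^2dy\,dy'.
$$
Let $R(U)$ be the sum of all $R_{ab}(U)$ and of the averages of $U$ on the non-dense pairs of colors. This is a non-negative density expression with $R(U_\alpha)=0$.

We have $\alpha(U_{\alpha,N})=\alpha$. For $U_{\alpha,N}$, the first term of $R_{ab}$ is either zero or the variance of an average of $N$ independent indicators. The second term is the four-cycle density of $\widetilde U$ between $X_a$ and $X_b$. It equals the mean squared covariance of two randomly chosen indicators among the $N$, so it is at most $1/N$. Each non-dense pair has average at most $1/N$. Hence there is $C_0=C_0(r)>0$ with
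$$
R(U_{\alpha,N})\le C_0/N. \tag{7}
$$

**Lemma 4.3.** *If $G$ is a colored graph on $n$ vertices, then $|s(G,U)-s(G,U_{\alpha(U)})|\le2^{\binom n2}R(U)$ for every $U$.*

*Proof.* Substitute $U=U_{\alpha(U)}+\widetilde U$ and expand. The difference is a sum of at most $2^{\binom n2}$ terms $t(G',\widetilde U)$ with coefficients in $[-1,1]$, where each $G'$ is a colored graph with at least one edge. We show that $|t(G',\widetilde U)|\le R(U)$, using $|\widetilde U|\le1$.

This is immediate if $G'$ has an edge whose colors form a non-dense pair. If $G'$ has just one edge, on a dense pair, the term is zero. In the remaining case $G'$ is bipartite with at least two edges, so it has two non-isolated vertices on the same side. Integrating out one of them, of color $b$ and with neighbors of colors $a_1,\dots,a_j$, produces the function
$$
g(x_1,\dots,x_j)=\int_{X_b}\prod_{i=1}^j\widetilde U(x_i,y)\,dy.
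$$
If $j=1$, then $\|g\|_2^2\le R_{a_1b}(U)$. If $j\ge2$, the Cauchy–Schwarz inequality gives
$$
\|g\|_2^2=\iint_{X_b^2}\prod_{i=1}^j\Bigl(\int_{X_{a_i}}\widetilde U(x,y)\widetilde U(x,y')\,dx\Bigr)dy\,dy'\le\sqrt{R_{a_1b}(U)R_{a_2b}(U)}.
$$
So $\|g\|_2^2\le R(U)$, and the same holds for the function $g'$ of the second vertex. The two vertices are non-adjacent, whence $|t(G',\widetilde U)|\le\|g\|_2\|g'\|_2\le R(U)$. ∎

*Proof of Proposition 4.1.* Let $\alpha^*$ have all entries $1/2-\zeta$, and consider the density expression
$$
g(U)=f(U)+\frac{R(U)}{8C_0}+\|\alpha(U)-\alpha^*\|_2^2.
$$
Choose $k$ and a constant $M$ so that $M-g$ is a combination, with positive coefficients, of all the functions $s(G,\cdot)$ for colored graphs on $Q\times[k]$. Let $c^*$ consist of the coefficients indexed by $\mathcal L_k$. For $c$ near $c^*$, put $\Psi=\Lambda_{c^*}-\Lambda_c$. The omitted graphs contain $K_r$, so
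$$
\Lambda_c(U)=M-g(U)-\Psi(U)+O(\omega(U)).
$$
By Lemma 4.3, all $c$ in a small open ball around $c^*$ have positive entries and satisfy
$$
|\Psi(U)|<\frac{\zeta^2}2,\qquad|\Psi(U)-\Psi(U_{\alpha(U)})|\le\frac{R(U)}{8C_0}\qquad\text{for every }U.
$$

Fix such a $c$, and let $\hat\alpha$ minimize $\psi(\alpha):=\|\alpha-\alpha^*\|_2^2+\Psi(U_\alpha)$ over $[0,1]^{\mathcal D}$. Comparison with $\alpha^*$ gives $\|\hat\alpha-\alpha^*\|_2<\zeta$, so (6) applies to $\hat\alpha$. By Lemma 4.2, every $K_r$-free $U$ satisfies $(g+\Psi)(U)\ge\psi(\alpha(U))$, and equality holds for each $U_\alpha$. Therefore $\lambda(c)=M-\psi(\hat\alpha)$. On the other hand, (6) and (7) give
$$
(g+\Psi)(U_{\hat\alpha,N})\le\psi(\hat\alpha)-\frac1{2N}+\frac1{4N}.
$$
By (5), it follows that $\Lambda_c(U_{\hat\alpha,N})\ge\lambda(c)+\frac1{4N}-O(N^{1-r})$. Since $r\ge3$, the positive multiples of the ball form the required cone. ∎

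## 5 From Many Patterns to One Orbit

The objective $\Lambda_c$ involves many graphs. We now simulate it by placing one fixed list of graphs in several positions that a group permutes transitively. Fix $k$ and $\mathcal O$ from Proposition 4.1. Write $\mathcal L=\mathcal L_k$, and let $\kappa=qk$ be the common order of the graphs in $\mathcal L$.

Let $G_1,\dots,G_d\in\mathcal L$, with repetitions allowed, and let $\mathcal T$ be a set of $d$-tuples from a finite set $B$. A *loading* consists of a probability vector $(x_b)_{b\in B}$ and a partite graphon $U_b$ for each $b\in B$. Its value is
$$
P=\sum_{\tau\in\mathcal T}\ \prod_{j=1}^dx_{\tau_j}^\kappa\,s(G_j,U_{\tau_j}).
$$
Let $P^*$ be the maximum value of a loading in which every $U_b$ is $K_r$-free.

**Proposition 5.1.** *One can choose $G_1,\dots,G_d$ and $(B,\mathcal T)$ so that the following hold.*

*(a) Each tuple in $\mathcal T$ has distinct entries, and $\mathrm{Aut}(B,\mathcal T)$ is transitive on $\mathcal T$.*

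*(b) $P^*>0$, and there are loadings with $\sum_b\omega(U_b)=N^{1-r}$ and $P\ge P^*+\Omega(1/N)$.*

We use the following extension theorem, stated here for a single relation.

**Theorem 5.2** (Hodkinson–Otto [11, Theorem 9]; see also [20, Theorem 1.12]). *Let $A$ be finite and $\mathcal T_A\subseteq A^d$. There are a finite set $B\supseteq A$ and a relation $\mathcal T\subseteq B^d$ with $\mathcal T\cap A^d=\mathcal T_A$ such that:*

*(i) every isomorphism between induced substructures of $(A,\mathcal T_A)$ extends to an automorphism of $(B,\mathcal T)$;*

*(ii) if every two distinct elements of a set $C\subseteq B$ occur together in some tuple of $\mathcal T$, then an automorphism maps $C$ into $A$.*

*Proof of Proposition 5.1.* For $G\in\mathcal L$, let $\iota_G$ be the maximum of $s(G,U)$ over $K_r$-free $U$. Taking $U=G$ shows that $\iota_G>0$. Since $\mathcal O$ is an open cone, there are positive integers $d_G$ with $(d_G/\iota_G)_G\in\mathcal O$. Multiplying them by a common factor makes $d=\sum_Gd_G$ as large as we wish. Let the list $G_1,\dots,G_d$ contain each $G$ exactly $d_G$ times.

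Let $A=\{0,1,\dots,d\}$ and $\mathcal T_A=\{\tau^1,\dots,\tau^d\}$, where $\tau^j$ is obtained from $(1,\dots,d)$ by replacing $j$ with $0$. Take $(B,\mathcal T)$ from Theorem 5.2. The set $A\setminus\{j\}$ carries only the tuple $\tau^j$, so (i) puts all the $\tau^j$ in one orbit. By (ii), every tuple of $\mathcal T$ can be moved into $A$. This proves (a).

Choose an optimal $K_r$-free loading for which $x$ has minimal support. If two elements of the support occur in no common tuple, then $P$ is convex as weight moves between them, and one can be removed from the support. So (ii) applies, and we may assume that the support lies in $A$. For $i\in[d]$, the graphon $U_i$ now enters $P$ only through $s(G_i,U_i)$, so we may also assume that $s(G_i,U_i)=\iota_{G_i}$. Thus
$$
P=\Bigl(\prod_{i=1}^d\iota_{G_i}\Bigr)\,x_0^\kappa\sum_{j=1}^d\frac{s(G_j,U_0)}{\iota_{G_j}}\prod_{i\in[d]\setminus\{j\}}x_i^\kappa. \tag{8}
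$$
For comparison, take $x_0=1/d$ and $x_i=(1-1/d)/d$ in (8), and let $U_0$ attain $\iota_G$ for a most frequent graph $G$ in the list. Since $(1-1/d)^{d-1}\ge1/e$, this gives
$$
P^*\ge\Bigl(\prod_i\iota_{G_i}\Bigr)\,d^{-\kappa d}\cdot\frac{d}{e^\kappa|\mathcal L|}>0. \tag{9}
$$

Return to the optimal loading, and let $w_j$ be the fraction of (8) contributed by the $j$-th term. Since $P$ is homogeneous of degree $\kappa d$ in $x$, the Lagrange conditions give $x_b\,\partial P/\partial x_b=\kappa d\,x_bP$ for every $b$. Hence $x_0=1/d$ and $x_j=(1-w_j)/d$. Each term of (8) is therefore at most $d^{-\kappa d}\prod_i\iota_{G_i}$, and (9) yields $w_j\le e^\kappa|\mathcal L|/d$.

Keep everything except $U_0$ fixed. For large $d$, (8) is a positive multiple of $\Lambda_c(U_0)$, where
$$
c_G=\frac1{\iota_G}\sum_{j:\,G_j=G}(1-w_j)^{-\kappa}=\bigl(1+O(1/d)\bigr)\frac{d_G}{\iota_G}.
$$
The implied constant depends only on $\kappa$ and $|\mathcal L|$, so $c\in\mathcal O$ once $d$ is large. Optimality gives $\Lambda_c(U_0)=\lambda(c)$. Replacing $U_0$ by the graphons of Proposition 4.1 proves (b). ∎

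## 6 From One Orbit to One Graph

Fix the data of Proposition 5.1. The graph $F$ will consist of $G_1,\dots,G_d$ attached to a large blow-up of an *anchor* graph $J$. The blow-up forces an optimal host to contain a blow-up of $J$. Adjacency to it assigns colors to the remaining vertices, and the automorphisms of $J$ produce the sum over $\mathcal T$. The analysis of optimal hosts in Sections 6.3 and 6.4 adapts the method of Hatami, Hirst, and Norine [9].

### 6.1 The Anchor

Put $S=B\times Q$. We first build a graph $J_0$ whose vertices carry marks. Marks introduced in different items below are regarded as different.

- There is a vertex for each $b\in B$, all with one mark, and a vertex for each $\tau\in\mathcal T$, all with a second mark.
- For each $\tau\in\mathcal T$ and $j\in[d]$, a vertex with mark $j$ is joined to $\tau$ and to $\tau_j$.
- For each $(b,a)\in S$, a new clique $\Pi_{b,a}$ on $r-2$ vertices with mark $a$ is joined completely to $b$.

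The graph $J_0$ is $K_r$-free and has no isolated vertices. Its mark-preserving automorphisms induce exactly the automorphisms $\gamma$ of $(B,\mathcal T)$, and they send $\Pi_{b,a}$ to $\Pi_{\gamma b,a}$.

A graph is *critical* if deleting any vertex lowers its chromatic number. A critical graph of chromatic number $\chi\ge3$ is 2-connected and twin-free and has minimum degree at least $\chi-1$. Triangle-free critical graphs exist for every $\chi$, for instance as subgraphs of Mycielski graphs.

For each mark, choose a triangle-free critical graph with a root vertex. Take their chromatic numbers to be distinct and greater than $|V(J_0)|+|S|+r$. Obtain $J$ by attaching to each vertex of $J_0$ a separate copy of the graph for its mark, identified with that vertex at the root. The graph $J$ is $K_r$-free. Put $m=|V(J)|$ and $\Gamma=\mathrm{Aut}(J)$.

The attached copies are the blocks of $J$ with more than $|V(J_0)|$ vertices, and their roots are the cut vertices of $J$. Every element of $\Gamma$ therefore restricts to a mark-preserving automorphism of $J_0$, and every such automorphism extends to $J$. Consequently $\Gamma$ acts on $S$ by $\gamma(b,a)=(\gamma b,a)$, and it acts transitively on $\mathcal T$.

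We call the elements of $V(J)$ *anchor roles* and the elements of $S$ *special roles*. For a role $\theta$, let $\mathrm{nb}(\theta)\subseteq V(J)$ be its neighborhood in $J$ if $\theta\in V(J)$, and let it be $\Pi_\theta$ if $\theta\in S$. Then $\mathrm{nb}(\gamma\theta)=\gamma\,\mathrm{nb}(\theta)$, and
$$
\mathrm{nb}(\theta)\ne\mathrm{nb}(\theta')\qquad\text{whenever }\theta\ne\theta'. \tag{10}
$$
To see (10), note that a vertex of $J$ has more than $r$ neighbors in its own attached copy and at most one in any other copy. Each copy is twin-free, and the sets $\Pi_\theta$ are disjoint and have size $r-2\ge1$.

A *role assignment* on a graph $G$ gives each vertex $u$ a role $\mathrm{ro}(u)$ so that vertices with the same special role are non-adjacent. Consider a pair $\{u,u'\}$ in which $u'$ has an anchor role. It is *wrong* if exactly one of the statements $uu'\in E(G)$ and $\mathrm{ro}(u')\in\mathrm{nb}(\mathrm{ro}(u))$ holds. This condition is symmetric when both roles are anchor roles. A pair of vertices with special roles is never wrong.

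**Lemma 6.1.** *Let $G$ have a role assignment, and let $\varphi:J\to G$ be a strong homomorphism whose image contains no wrong pair. Then $\mathrm{ro}\circ\varphi\in\Gamma$.*

*Proof.* Let $\Theta$ be the graph obtained from $J$ by adding a clique on $S$ and joining each $\theta\in S$ to $\Pi_\theta$. Then $\mathrm{ro}\circ\varphi$ is a homomorphism from $J$ to $\Theta$.

Suppose that an attached copy $C$, of chromatic number $\chi$, has a vertex that receives a special role. Because there is no wrong pair, the anchor roles received by $C$ induce in $J$ a graph isomorphic to a proper induced subgraph of $C$. That graph is $(\chi-1)$-colorable. Each special role has degree $|S|+r-3<\chi-1$ in $\Theta$, so the coloring extends greedily to $S$. It pulls back to a $(\chi-1)$-coloring of $C$, a contradiction.

Thus $\mathrm{ro}\circ\varphi$ is a strong homomorphism from $J$ to itself. By (10), $J$ is twin-free, so this map is an automorphism. ∎

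### 6.2 The Target Graph

Fix $\tau^*\in\mathcal T$. For $h\ge2$, the vertex set of $F_h$ consists of $V(J)\times[h]$ and disjoint copies of $G_1,\dots,G_d$. The vertex $(v,\ell)$ has role $v$, and a vertex of color $a$ in $G_j$ has role $(\tau^*_j,a)$. The edges between special vertices are those of the graphs $G_j$. All other adjacencies are determined by requiring that no pair be wrong. We call each set $V(J)\times\{\ell\}$ a *layer*, and we write $n=mh+\kappa d$ for the order of $F_h$.

Let $G$ have a role assignment. A strong homomorphism $\varphi:F_h\to G$ is *proper* if there is $\gamma\in\Gamma$ with $\mathrm{ro}(\varphi(i))=\gamma\,\mathrm{ro}(i)$ for every vertex $i$ of $F_h$. This $\gamma$ is unique, and the image of a proper strong homomorphism contains no wrong pair. Define
$$
Z_h=\frac{|\Gamma|}{|\mathcal T|}\ \max_{0\le\beta\le1}\Bigl(\frac{1-\beta}m\Bigr)^{mh}\Bigl(\frac\beta q\Bigr)^{\kappa d}.
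$$
Taking $\beta=1/h$ shows that, as $h\to\infty$,
$$
Z_hP^*=\Omega\bigl(h^{-\kappa d}m^{-mh}\bigr). \tag{11}
$$

**Lemma 6.2.** *(a) For every loading of value $P$ there is a graphon $W$ with $s(F_h,W)\ge Z_hP$ and $t(K_r,W)\le r!\sum_b\omega(U_b)$.*

*(b) Let $G$ be a weighted graph with a role assignment whose special vertices induce a $K_r$-free graph. A random map $V(F_h)\to V(G)$ is a proper strong homomorphism with probability at most $Z_hP^*$.*

*Proof.* (a) Take the maximizing $\beta$. Give each anchor role a part of measure $(1-\beta)/m$ and each role $(b,a)$ a part of measure $\beta x_b/q$. Place $U_b$ on the parts with roles in $\{b\}\times Q$. Put no edges between special parts with different $b$, and define the remaining values so that no pair is wrong. The maps that send each role $\theta$ to the part of role $\gamma\theta$ contribute
$$
\Bigl(\frac{1-\beta}m\Bigr)^{mh}\ \prod_{j=1}^d\Bigl(\frac{\beta x_{\gamma\tau^*_j}}q\Bigr)^{\kappa}s\bigl(G_j,U_{\gamma\tau^*_j}\bigr) \tag{12}
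$$
to $s(F_h,W)$. Each tuple of $\mathcal T$ equals $\gamma\tau^*$ for $|\Gamma|/|\mathcal T|$ elements $\gamma$, so these contributions sum to $Z_hP$.

Adjacent special points have different roles and hence no common anchor neighbor. A clique with at most one special point has at most $r-1$ points. So every $r$-clique lies within one $U_b$, which gives the bound on $t(K_r,W)$.

(b) Let $\beta$ be the weight of the special vertices, which we may assume is positive. Let $\beta x_b$ be the weight of those with roles in $\{b\}\times Q$, and let $U_b$ be the partite graphon they induce, with each color class normalized. If one of these classes has weight zero, take $U_b=0$; proper maps using that $b$ have probability zero. By the inequality of arithmetic and geometric means, the probability of a proper strong homomorphism with a given $\gamma$ is at most (12). Summing over $\gamma$ gives at most $Z_hP^*$. ∎

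### 6.3 Roles in an Optimal Host

Call a $K_r$-free weighted graph $(G,\mu)$ *$h$-optimal* if all weights are positive, $\mu$ maximizes $T:=s(F_h,G)$ among the weightings of $G$, and $T\ge Z_hP^*$. Let $\varphi:V(F_h)\to V(G)$ be a random map. The Lagrange conditions say that $\partial T/\partial\mu(u)=nT$ for every vertex $u$. Hence every $u$ has a vertex $i$ of $F_h$ with
$$
\mathbb P[\varphi\text{ is a strong homomorphism}\mid\varphi(i)=u]\ge T. \tag{13}
$$

**Lemma 6.3.** *For every $\varepsilon>0$ and all sufficiently large $h$, every $h$-optimal graph has a role assignment in which, for each vertex $u$, the vertices forming a wrong pair with $u$ have total weight at most $\varepsilon$.*

*Proof.* Fix a small $\xi>0$. The constants in $O(\xi)$ depend only on $J$, and $h$ is large in terms of $\xi$.

A *frame* is a family of disjoint sets $A_v\subseteq V(G)$, for $v\in V(J)$, with two properties. First, $|\mu(A_v)-1/m|\le\xi$ for all $v$. Second, for all $v,v'$, possibly equal, the adjacency of a random pair from $A_v\times A_{v'}$ differs from that of $v,v'$ with probability at most $\xi$. A vertex $u$ *fits* a role $\theta$ with error $\xi$ if, for every $v$, the probability that $u$ is adjacent to a random vertex of $A_v$ is within $\xi$ of $\mathbf 1[v\in\mathrm{nb}(\theta)]$.

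*Step 1: every vertex $u$ fits some role in some frame.* Choose $i$ as in (13), and choose $h-1$ layers that avoid $i$. By averaging, we can fix the image $(u_v)_{v\in V(J)}$ of the first of them so that the conditional probability in (13) remains at least $T$. Let $A_v$ consist of the vertices that are adjacent to $u_{v'}$ exactly when $v'\in\mathrm{nb}(v)$. These sets are disjoint by (10).

A strong homomorphism must send the vertex of role $v$ in each of the other $h-2$ layers into $A_v$. This has probability $\prod_v\mu(A_v)^{h-2}\le m^{-m(h-2)}$. If the first frame property fails, this bound improves by a factor $e^{-\Omega_\xi(h)}$.

Now condition on all these vertices landing in the correct sets. Suppose that the second frame property fails, or that $u$ does not fit $\mathrm{ro}(i)$ with error $\xi$. Disjoint pairs of layers then supply $\lfloor(h-2)/2\rfloor$ independent adjacency requirements, each violated with probability greater than $\xi$.

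Any of these failures would give $T\le m^{-m(h-2)}e^{-\Omega_\xi(h)}$, which contradicts (11).

*Step 2: for any two frames $(A_v)$ and $(A'_v)$, there is $\gamma\in\Gamma$ with $\mu(A'_v\mathbin\triangle A_{\gamma v})=O(\xi)$ for all $v$.* Choose $y_v\in A'_v$ independently at random. Let $\sigma(v)$ be the index of the set of the first frame that contains $y_v$, or a dummy value if there is none. With probability $1-O(\xi)$, no dummy value occurs and all adjacencies among the $y_v$ agree with both frames. In that event $\sigma$ is a strong homomorphism from $J$ to itself, so $\sigma\in\Gamma$.

The same holds after resampling a single $y_v$. Two permutations cannot differ in exactly one place, so two independent samples of $\sigma(v)$ agree with probability $1-O(\xi)$. Thus $\sigma(v)$ takes one fixed value $\gamma(v)$ with probability $1-O(\xi)$. For small $\xi$, the events $\sigma=\gamma$ and $\sigma\in\Gamma$ intersect, so $\gamma\in\Gamma$. We have $\mu(A'_v\setminus A_{\gamma v})=O(\xi)$, and the two sets differ in weight by at most $2\xi$.

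*Step 3: assigning roles.* Fix one frame $(A_v)$. By Steps 1 and 2, each vertex $u$ fits some role in this frame with error $O(\xi)$. Let $\mathrm{ro}(u)$ be such a role.

If $u\in A_v$ and $\mathrm{ro}(u)\ne v$, then by (10) the adjacency of $u$ disagrees with the frame on at least half of some $A_{v'}$. The second frame property shows that such vertices have total weight $O(\xi)$. Hence, outside a set of weight $O(\xi)$, every vertex $u'$ has an anchor role and lies in $A_{\mathrm{ro}(u')}$. Since each $u$ fits its role, its wrong partners have weight $O(\xi)$.

Finally, suppose that two adjacent vertices have the same special role $\theta$. Together with random vertices of the sets $A_v$ for $v\in\Pi_\theta$, they form a $K_r$ with probability $1-O(\xi)$. This is impossible, so $\mathrm{ro}$ is a role assignment. Taking $\xi$ small enough completes the proof. ∎

### 6.4 Removing Wrong Pairs

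**Proposition 6.4.** *For all sufficiently large $h$, every $K_r$-free graphon $W$ satisfies $s(F_h,W)\le Z_hP^*$.*

*Proof.* Choose $\varepsilon>0$ with $2(m^2\varepsilon)^{1/(2|\Gamma|)}<m^{-m}$, and let $h$ be large. Suppose that the claim fails. By sampling, optimizing the weights, and deleting vertices of weight zero, we obtain an $h$-optimal graph $G$ with $T>Z_hP^*$. Give it the role assignment of Lemma 6.3. Let $\Delta$ be the probability that two independent vertices form a wrong pair. Obtain $G'$ by reversing the adjacency of every wrong pair. Throughout, "wrong" refers to $G$.

*Improper homomorphisms.* Given a map $\varphi$ and a vertex $i$ of $F_h$, call a layer *$i$-bad* if its image contains a wrong pair or contains a wrong partner of $\varphi(i)$. Let $\mathcal B$ be the event that, for some $i$, at least $h/(2|\Gamma|)$ layers are $i$-bad.

We claim that every improper strong homomorphism $\varphi$ lies in $\mathcal B$. This is clear if the images of at least $h/2$ layers contain wrong pairs. Otherwise, by Lemma 6.1, at least $h/(2|\Gamma|)$ layers determine the same $\gamma\in\Gamma$. Since $\varphi$ is improper, some $i$ has $\mathrm{ro}(\varphi(i))\ne\gamma\,\mathrm{ro}(i)$. By (10), there is $v\in V(J)$ with
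$$
\gamma v\in\mathrm{nb}\bigl(\mathrm{ro}(\varphi(i))\bigr)\mathbin\triangle\mathrm{nb}\bigl(\gamma\,\mathrm{ro}(i)\bigr).
$$
For each of these layers $\ell$, the vertex $\varphi(v,\ell)$ has role $\gamma v$. It is adjacent to $\varphi(i)$ exactly when $\gamma v\in\mathrm{nb}(\gamma\,\mathrm{ro}(i))$, so the pair is wrong. This proves the claim. In particular, the image of every improper strong homomorphism contains a wrong pair.

Condition on the images of $i$ and of any two vertices of $F_h$. The layers avoiding these vertices are $i$-bad independently, each with probability at most $m^2\varepsilon$. A union bound shows that, given the images of any two vertices, $\mathcal B$ has probability at most
$$
\nu:=n\,2^h(m^2\varepsilon)^{h/(2|\Gamma|)-3}.
$$
By (11) and the choice of $\varepsilon$, we have $\nu\le T/(4|\Gamma|n^4)$ for large $h$. Summing over the two vertices that map to a wrong pair gives
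$$
\mathbb P[\varphi\text{ is an improper strong homomorphism into }G]\le n^2\Delta\nu\le\frac{\Delta T}{4|\Gamma|n^2}. \tag{14}
$$

*The gain in $G'$.* The proper strong homomorphisms into $G$ are exactly the proper strong homomorphisms into $G'$ whose images contain no wrong pair. We bound from below the probability of those that do contain one.

Let $(u,u')$ be an ordered wrong pair in which $u'$ has an anchor role. Such pairs have total weight at least $\Delta/2$. Choose $i$ for $u$ as in (13). Given $\varphi(i)=u$, the map is a proper strong homomorphism into $G$, and hence into $G'$, with probability at least $T-\nu\ge T/2$. Some $\gamma\in\Gamma$ accounts for probability at least $T/(2|\Gamma|)$.

Choose a vertex $j\ne i$ of $F_h$ with role $\gamma^{-1}\mathrm{ro}(u')$. Vertices with the same anchor role are twins in $G'$. Resetting $\varphi(j)$ to $u'$ therefore keeps each of these maps a proper strong homomorphism into $G'$. Hence
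$$
\mathbb P[\varphi\text{ is a proper strong homomorphism into }G',\ \varphi(i)=u,\ \varphi(j)=u']\ge\mu(u)\mu(u')\,\frac T{2|\Gamma|}.
$$
Summing over $(u,u')$ counts each map at most $n^2$ times. So passing to $G'$ increases the probability of a proper strong homomorphism by at least $\Delta T/(4|\Gamma|n^2)$.

By (14), that probability in $G'$ is at least $T>Z_hP^*$. The special vertices induce the same $K_r$-free graph in $G'$ as in $G$, so this contradicts Lemma 6.2(b). ∎

*Proof of Theorem 1.1(b).* Fix a large $h$ and put $F=F_h$. By Lemma 6.2(a) and Proposition 6.4, the maximum of $s(F,W)$ over $K_r$-free graphons is exactly $Z_hP^*$. This number is positive, so $F$ is $K_r$-free. Applying Lemma 6.2(a) to the loadings of Proposition 5.1(b) gives graphons $W_N$ with
$$
t(K_r,W_N)\le r!\,N^{1-r},\qquad p(F;W_N)\ge\pi(F;K_r)+\Omega(1/N).
$$
Taking $N=\lceil(r!/\delta)^{1/(r-1)}\rceil$ proves the lower bound on $\pi_\delta(F;K_r)$. The upper bound is part (a) applied to $\pi(F;K_r)\cdot\mathbf 1-F$. ∎

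## 7 Open Questions

**How small can the target graph be?** Example 3.1 uses four vertices, but it compares two densities. The graph in Theorem 1.1(b) is enormous, and we have not estimated its order. We do not know the smallest $F$ whose Turán bound in triangle-free graphs fails to lift.

**What happens for non-induced copies?** The anchor argument uses the non-edges of $F$. It does not show that the exponent $1/(r-1)$ is attained by the homomorphism density of a single graph.

**What is the exponent for other forbidden graphs?** If $H$ is bipartite and has an edge, the only $H$-free graphon is zero, and the worst inequality is $K_2\le_H0$. By the tensor-power trick, the exponent $1/|E(H)|$ is then admissible exactly when $H$ satisfies Sidorenko's conjecture. Odd cycles of length at least five may be a more approachable case.

## 8 Related Work

**The ambient algebra.** Our question comes from inequality (1) and the quotient construction of Jeong et al. [12], whose Section 9 asks at what stage a forbidden-graph constraint should enter a formalization. Their root-plantability criterion compares two ways of testing inequalities on constrained limits. Those two ways agree at every flag type for $K_r$-free graphs, so failure to lift is a separate phenomenon. It does not affect the soundness of their development.

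**Supersaturation.** The averaging method of Erdős and Simonovits [5] shows that a positive excess forces a positive density of forbidden graphs. Halfpap and Palmer [8] apply it to generalized Turán problems, and Cutler, Nir, and Radcliffe [4] treat counts of cliques and stars. Combining averaging with the $O(1/n)$ convergence estimate of Pikhurko, Sliačan, and Tyros [17, Lemma 2.2] gives $K_r$-density $\Omega(\varepsilon^{r+1})$ from an excess of $\varepsilon$. Theorem 1.1(a) adds the standard deletion step to this reasoning.

For inequalities involving only clique densities, Bollobás's reduction to Turán graphs [3] implies that a linear term suffices. Reiher [19] determined the exact dependence for the edge density. We know of no earlier Turán bound with a forbidden clique for which a linear term was shown to be insufficient.

**Inequalities without certificates.** Hatami and Norine [10] proved that some valid density inequalities are not sums of squares, and Blekherman, Raymond, Singh, and Thomas [1] found small examples. Those inequalities hold for all graphs, so they lift trivially and may be used in an extended certificate. Our examples have no certificate even when all such inequalities are available. This concerns exact bounds, in contrast to the approximate representations of Lovász and Szegedy [15]. It also makes no claim about the differential methods of [18].

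**Techniques.** The weight-shifting arguments in Lemma 4.2 and Proposition 5.1 follow Motzkin and Straus [16]. Lemma 4.3 is an estimate for signed graphons of the kind developed by Lovász [13]. Avoiding triangles through opposite halves of a coordinate, as in Section 4.3, resembles a construction of Fox and Zhao [6]. Replacing marks by attached graphs goes back to Frucht [7], and anchors are used to define vertex classes in [10].

Hatami, Hirst, and Norine [9] showed that the inducibility of a large balanced blow-up is attained by a blow-up. Section 6 follows their sequence of global approximation, vertex-by-vertex approximation, and cleaning, with special vertices added. Quasirandom parts, which appear in our optimizers, are already known to occur in an inducibility problem through work of Bodnár and Pikhurko [2].

## 9 Conclusion

The $H$-free flag algebra is a quotient of the ambient algebra. When $H$ has at least two edges, however, its cone of valid inequalities is strictly larger than the image of the ambient cone, and Turán-density bounds already witness the difference. For $H=K_r$ with $r\ge3$, every valid inequality extends to all graphons with an error term of order $t(K_r,W)^{1/(r-1)}$, and the induced density of a single graph shows that this exponent is optimal.
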